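# The Value of Distance Measurements for Keeping Moving Features in a Limited Field of View

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split Control Barrier Function constraints keep static features in view even when the distances to them are poorly known. We ask what this ignorance costs when the features move independently, without ever coinciding. The agent moves in free space, has a conic field of view of half-aperture $\psi$, may turn at any rate, and has $V$ times the speed or acceleration bound of the features. For three or more features, distances do not lower the required $V$: the critical value is $1/\sin\psi$ with full information or with none. Under velocity control, a shifted form of the split constraints attains it. For two features under velocity control the critical value is $1$, again with or without distances. Below $1/\sin\psi$, a fully informed agent succeeds exactly when it sees both features from within an ellipsoid that has them as foci. For two features under acceleration control and $\psi\le\pi/6$, distances do matter: the critical value is $1$ with exact distances, and is strictly larger under any nontrivial multiplicative error.

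## I. Introduction

A camera measures directions well and distances poorly, and it sees only a limited cone. Trimarchi, Schiano and Tron [1] treat the two limitations together. They split the Control Barrier Function (CBF) constraint of each feature into a translational and a rotational part, so that a bounded multiplicative distance error only changes a gain. Their features are static and their inputs unbounded. They note that several features may make their program infeasible, and they leave moving features to future work.

Splitting has an apparent price. On the boundary of the field of view, rotation can no longer compensate for translation, because the exchange rate between the two is the unknown distance. With static features this is harmless for an agent that can stop. With moving features, one expects a better informed agent to get by with weaker actuators. We ask whether this is true.

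Several designs keep moving targets in view. The authors of [2] regulate statistics of the image points, while [3], [4] impose CBF constraints on relative positions and relax them to retain feasibility. These works give controllers and do not give limits on what any controller can do. Such limits are the subject of surveillance games with a conic sensor [5]–[7], which treat one evader in the plane under full information. For static landmarks, [8] navigates with bearings only, using ellipsoids with foci at the landmarks. We know of no published work that determines the actuation needed for several moving features, or how it depends on distance information.

Let $V^*$ be the critical ratio between the input bounds of the agent and of the features, in the model of Section III (free space, unlimited turn rate, features that never coincide). We prove the following table.

| Features and inputs | Exact distances | Bounded relative error | Bearings only |
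|---|---|---|---|
| Two, velocity | $1$ | $1$ | $1$ |
| Two, acceleration, $\psi\le\pi/6$ | $1$ | $>1$ | $>1$ |
| Three or more, any order | $1/\sin\psi$ | $1/\sin\psi$ | $1/\sin\psi$ |

It is elementary that backing away blindly works when $V\sin\psi\ge1$; a related back-off maneuver is used in [9]. The content of the last row is that, already against three features, no controller does better.

## II. Notation and Preliminaries

This section fixes the notation and proves two geometric facts.

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $[\omega]_\times$ for the matrix of $x\mapsto\omega\times x$, and $\operatorname{sat}$ for saturation to $[-1,1]$. Fix $\psi\in(0,\pi/2)$. For a unit vector $z$, let $P_z=I-zz^T$ and
$$K(z)=\{x: z^Tx\ge|x|\cos\psi\}=\{x:|P_zx|\le\tan\psi\; z^Tx\}.$$
Vectors *fit* if they lie in a common cone $K(z)$. This is a closed condition. Two nonzero vectors fit if and only if the angle between them is at most $2\psi$.

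### B. Preliminaries

We call $E\in\mathbb R^3$ a *companion* of $x$ if $E\perp x$ and $|E|=|x|$.

**Lemma 1.** *Let $E$ be a companion of $x$. Then $|P_zE|\ge|z^Tx|$ for every unit $z$. Moreover, every $x'$ has a companion $E'$ with $E'-E\perp x'-x$ and $|E'-E|\le|x'-x|$.*

*Proof.* The first claim is Bessel's inequality $(z^TE)^2+(z^Tx)^2\le|E|^2$. For the second, take a unit vector $n$ orthogonal to $x$ and $x'$. Write $E=\lambda_1\,n\times x+\lambda_2|x|n$ with $\lambda_1^2+\lambda_2^2=1$, and set $E'=\lambda_1\,n\times x'+\lambda_2|x'|n$. ∎

**Definition 1.** A *pattern of rate $s$* is a closed set $\Gamma$ of tuples $(y,g_1,\dots,g_n)$ of points of $\mathbb R^3$ with the following property. For every $(y,g)\in\Gamma$ and every $y'$, there is $(y',g')\in\Gamma$ with $|g_i'-g_i|\le s|y'-y|$ for all $i$.

A pattern prescribes where the features should be when the agent is at $y$.

**Definition 2.** Let $\psi'\in(\psi,\pi/2)$, $s=\sin\psi'$, $c=\cos\psi'$, and $a,b\in\mathbb R^3$. The *fork* with anchors $a,b$ consists of the tuples $(y,g_1,g_2)$ with
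$$g_{1,2}=c^2a+s^2y\pm scE,\qquad E\text{ a companion of }y-b .$$

**Lemma 2.** *The fork is a pattern of rate $s$. If $g_1-y$ and $g_2-y$ lie in $K(z)$, then*
$$\kappa\,|a-y|\le z^T(a-b),\qquad \kappa=\Big(1-\frac{\tan\psi}{\tan\psi'}\Big)\cos\psi>0. \tag{1}$$

*Proof.* The fork is closed. The increments of $g_{1,2}$ are $s\,[s(y'-y)\pm c(E'-E)]$, and Lemma 1 bounds their norms by $s|y'-y|$.

Put $r=a-y$, so that $g_{1,2}-y=c^2(r\pm\tan\psi'\,E)$. By convexity $r\in K(z)$. The triangle inequality gives $\tan\psi'\,|P_zE|\le\tan\psi\;z^Tr$, and Lemma 1 gives $|P_zE|\ge z^Tr-z^T(a-b)$. Together with $z^Tr\ge|r|\cos\psi$, these yield (1). ∎

## III. Field of View Constraints for Moving Features

*a) Agent and feature dynamics.* The agent has pose $(p,R)\in\mathbb R^3\times SO(3)$, and there are $N\ge2$ features $q_i\in\mathbb R^3$. With measurable inputs,
$$p^{(k)}=u,\quad|u|\le V,\qquad \dot R=R[\omega]_\times,\qquad q_i^{(k)}=w_i,\quad |w_i|\le1 .$$
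Velocity control is $k=1$ and acceleration control is $k=2$. No bound is imposed on $\omega$. A feature motion is *admissible* if no two features ever coincide. The *state* consists of $p$, the $q_i$, and their derivatives of order less than $k$.

*b) Sensing model.* As in [1], the optical axis is $z=Re_c$, and
$$x_i=q_i-p,\qquad d_i=|x_i|,\qquad\beta_i=x_i/d_i,\qquad h_i=\beta_i^Tz-\cos\psi .$$
The agent knows its own motion and measures the bearings $\beta_i$. It may also receive estimates $\hat d_i$, whose error $d_i/\hat d_i$ is an arbitrary measurable signal with values in $[d_m,d_M]\subset(0,\infty)$. Distances are *exact* if $d_m=d_M$.

*c) Control task.* A *controller* is any causal rule that computes the inputs from the initial state and the measurements. It *succeeds* if, for all admissible feature motions and errors, every closed-loop solution can be continued indefinitely and satisfies $d_i>0$ and $h_i\ge0$ for all $i$. Success on $[0,T]$ is defined in the same way.

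**Problem 1.** For each kind of sensor, find the infimum $V^*$ of the values of $V$ for which some controller succeeds from some initial state.

*d) Winning set.* Call a set of states *defensible* if it has two properties:

- In each of its states, the $x_i$ are nonzero and fit.
- From each of its states, every admissible feature motion on a bounded interval has a reply $u$ that keeps the state in the set.

The union $\mathcal W$ of all defensible sets is defensible. This is the usual stable set, or discriminating kernel, of a differential game [10], [11]. The states visited by a successful controller form a defensible set, so they lie in $\mathcal W$, whatever the sensor.

For a horizon $T$, let $S=T^k/k!$ and
$$\bar p(t)=\sum_{j<k}\frac{(T-t)^j}{j!}\,p^{(j)}(t),$$
and define $\bar q_i(t)$ likewise. Without an argument, $\bar p$ and $\bar q_i$ denote the values at $t=0$. The next lemma combines two classical devices: these predicted positions (the zero-effort miss [12]) and stepwise aiming [10].

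**Lemma 3.** *Suppose that the initial state is in $\mathcal W$, or that some controller succeeds from it on $[0,T]$. Let $\Gamma$ be a pattern of rate $s<1/V$ with $n\le N$, and let $(\bar p,g)\in\Gamma$ satisfy*
$$|\bar q_i-g_i|<(1-Vs)S,\qquad i\le n .$$
*Then there is $(y,g')\in\Gamma$ such that $|y-\bar p|\le VS$ and the vectors $g_i'-y$ fit.*

*Proof.* Choose $\epsilon>0$ with $|\bar q_i-g_i|\le(1-Vs-\epsilon)S$ for $i\le n$. We have $\dot{\bar p}=\frac{(T-t)^{k-1}}{(k-1)!}u$, and similarly for $\bar q_i$. Divide $[0,T]$ into $M$ steps $[t_j,t_{j+1}]$, on each of which this weight has integral $\tau=S/M$. In one step $\bar p$ moves by at most $V\tau$, and a constant input $w_i$ moves $\bar q_i$ by $\tau w_i$.

Given $(\bar p(t_j),g^j)\in\Gamma$, with $g^0=g$, put $D_i^j=|\bar q_i(t_j)-g_i^j|$. The features choose constant inputs such that
$$|\bar q_i(t_j)+\tau w_i-g_i^j|\le\max(D_i^j-\tau,0)+\epsilon\tau,\qquad i\le n.$$
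The set of such $(w_1,\dots,w_N)$ has nonempty interior. Features $i$ and $l$ meet during the step only if $w_i-w_l$ lies on a certain smooth curve, which is a null set. So the choice can be made admissible.

After the agent has replied, choose $g^{j+1}$ by Definition 1. Then
$$D_i^{j+1}\le\max\big(D_i^j-(1-Vs-\epsilon)\tau,\ \tau\big),$$
and hence $D_i^M\le\tau$. At time $T$ the predicted and true positions agree, and the vectors $q_i(T)-p(T)$ fit. The tuples $(p(T),g^M)\in\Gamma$ are bounded independently of $M$, and any limit point as $M\to\infty$ has the required properties. ∎

### A. Velocity Control

Let $k=1$ and $N=2$. We write $v=u$, $\ell=|q_2-q_1|$ and $\theta=\angle(\beta_1,\beta_2)$.

**Theorem 1.** *If $V\sin\psi<1$, then*
$$\mathcal W=\{\,d_1,d_2>0,\quad\theta\le2\psi,\quad d_1+d_2\le V\ell\,\}.$$

**Remark 1.** A slow agent must stay close to the features, although they look closer together from afar. The agent controls the shape of the triangle $(p,q_1,q_2)$ inside the ellipsoid, and the features control it outside. We describe shapes by complex coefficients, as is common in formation control [13].

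*Proof. Sufficiency.* Let $e=(q_2-q_1)/\ell$, and write the initial position as $p=q_1+\xi_1\ell e+\xi_2\ell n$ with a unit vector $n\perp e$. Keep $\xi_1,\xi_2$ constant and let $\dot n=-(n^T\dot e)e$, which preserves orthonormality. The triangle then keeps its shape. With $J=ne^T-en^T$ we have $\frac{d}{dt}(\ell n)=J(w_2-w_1)$, so
$$v=\big((1-\xi_1)I-\xi_2J\big)w_1+(\xi_1I+\xi_2J)w_2 .$$
The two matrices have norms $d_2/\ell$ and $d_1/\ell$. Hence $|v|\le V$, and the stated set is defensible.

*Necessity.* The set $\mathcal W$ is invariant under similarities of space, since time can be rescaled. Fix a unit vector $e$ and let $A=\{p:(p,0,e)\in\mathcal W\}$, which we may assume nonempty. Put $\alpha(\xi)=|\xi|+|\xi-e|$. The set $\Omega=\{\alpha>V\}$ is open and connected.

We claim that no $\xi\in\Omega$ satisfies
$$0<\rho:=\operatorname{dist}(\xi,A)<\tfrac12(\alpha(\xi)-V).$$
Suppose that $\xi$ does. By rotational symmetry, $\overline A$ has a point $\xi'$ nearest to $\xi$ in a plane through $0$, $e$ and $\xi$. Identify this plane with $\mathbb C$, with $e=1$, and put $n=(\xi'-\xi)/\rho$. Give the features constant unit velocities in the plane such that $(1-\xi)w_1=|1-\xi|n$ and $\xi w_2=|\xi|n$.

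Fix $0<t<\min(1/2,\rho/\alpha(\xi))$. A similarity of ratio $\ell(t)\ge1-2t$ maps $(0,e,\xi)$ to $(q_1(t),q_2(t),X)$, where
$$X=(1-\xi)q_1(t)+\xi q_2(t)=\xi+t\alpha(\xi)n .$$
Start the agent at a point of $A$ within $\epsilon$ of $\xi'$. It has a reply that stays in $\mathcal W$, so
$$\rho(1-2t)\le|p(t)-X|\le Vt+\epsilon+\rho-t\alpha(\xi).$$
This is false for small $\epsilon$, which proves the claim.

By the claim, $\overline A\cap\Omega$ is both open and closed in $\Omega$. Choose $\psi'\in(\psi,\pi/2)$ with $V\sin\psi'<1$. A point equidistant from $0$ and $e$, at which they subtend the angle $2\psi'$, has $\alpha=1/\sin\psi'$. It lies in $\Omega$ and not in $\overline A$. Therefore $\overline A\cap\Omega=\emptyset$. ∎

The reply used above needs the distances and the feature velocities. We now dispense with both.

**Theorem 2.** *Let $1<V'<V<1/\sin\psi$ and $0<\theta_0<2\psi$. Consider the initial configurations with*
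$$\theta=\theta_0,\qquad d_1<d_2,\qquad d_1+d_2\le V'\ell,$$
*and with $z$ along the bisector of the two bearings.*

1. *For any $0<d_m\le d_M<\infty$, one continuous memoryless feedback of $(R,\beta_i,\hat d_i)$ succeeds from all of them.*
2. *One controller with memory, which uses no distance estimates, succeeds from all of them.*

**Remark 2.** Up to relabeling, and as $\theta_0$ and $V'$ vary, these configurations cover almost every state of $\mathcal W$. Besides the measured angle, the agent needs only the margin $V'$ and the identity of the nearer feature. The proof builds a thin invariant set on whose boundary the feedback does not depend on the distance error.

*Proof of 1).* Let $\sigma=\log(d_2/d_1)$, $\zeta=\sigma+\mathrm i\theta$ and $G(\zeta)=1-e^{-\zeta}$. Identify the plane of the bearings with $\mathbb C$ so that $\beta_1=1$ and $\beta_2=e^{\mathrm i\theta}$. For $v$ in this plane (see the Appendix),
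$$d_1\dot\zeta=G(\zeta)v+f,\qquad|f|\le1+e^{-\sigma}. \tag{2}$$

The cosine law gives
$$\Big(\frac{d_1+d_2}{\ell}\Big)^2=\frac{(1+e^{-\sigma})^2}{|G(\zeta)|^2}=\frac{\cosh\sigma+1}{\cosh\sigma-\cos\theta}.$$
For $\theta=\theta_0$ and $\sigma\ge0$, the ratio $(d_1+d_2)/\ell$ thus decreases from $1/\sin(\theta_0/2)>V'$ to $1$. Let $\sigma_0>0$ be the value at which it equals $V'$, so that $\sigma(0)\ge\sigma_0$. Put $\zeta_0=\sigma_0+\mathrm i\theta_0$ and $U=\overline{G(\zeta_0)}/|G(\zeta_0)|$. The Appendix shows that
$$V'\operatorname{Re}(G(\zeta)U)\ge1+e^{-\sigma}\quad\text{on the half-line }\zeta_0+[0,\infty). \tag{3}$$
Since $V>V'$, uniform continuity gives $m>0$ and $0<\varepsilon<\min(\sigma_0,\theta_0,2\psi-\theta_0)$ such that, within distance $\varepsilon$ of this half-line,
$$V\operatorname{Re}(G(\zeta)U)\ge1+e^{-\sigma}+m. \tag{4}$$

Let $\Delta=\log(d_M/d_m)$ and $\hat\sigma=\log(\hat d_2/\hat d_1)$, so that $|\hat\sigma-\sigma|\le\Delta$. Let $\beta$ be the unit bisector of the bearings, and put $\delta=\psi-(\theta_0+\varepsilon)/2>0$. The feedback is
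$$
\begin{aligned}
&\chi_1=\operatorname{sat}(\hat\sigma-\sigma_0-\Delta-1),\qquad \chi_2=\operatorname{sat}\big((\theta-\theta_0)/\varepsilon\big),\\
&\hat n=\chi_1\sqrt{1-\chi_2^2}+\mathrm i\chi_2,\qquad v=-VU\hat n,\qquad \omega=\frac{\gamma}{\hat d_1}R^T(z\times\beta),
\end{aligned}\tag{5}
$$
where $\gamma d_m\sin(\delta/2)\ge1+(V+1)/\cos\psi$. It satisfies $|v|\le V$.

For the analysis, let $\sigma_1=\max(\sigma(0),\sigma_0+2\Delta+2)$ and $\Sigma=[\sigma_0,\sigma_1]+\mathrm i\theta_0$. Define
$$r=\operatorname{dist}(\zeta,\Sigma)/\varepsilon,\qquad\varphi=\angle(z,\beta),\qquad\Phi=\max(r,\varphi/\delta).$$

Suppose $0<r\le1$, and let $n$ be the unit gradient of $\operatorname{dist}(\cdot,\Sigma)$ at $\zeta$. Then $\chi_2=r\operatorname{Im}n$. If $\sigma\in[\sigma_0,\sigma_1]$, then $\operatorname{Re}n=0$. Otherwise $\chi_1$ equals the sign of $\operatorname{Re}n$, whatever the distance error. In both cases $|\hat n-n|\le2\sqrt{1-r^2}$. Since $|G|\le2$, (2) and (4) give
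$$\varepsilon d_1\dot r=\operatorname{Re}\big(\bar n(Gv+f)\big)\le-m+4V\sqrt{1-r^2}.$$

For $r\le1$ we have $d_1<d_2$ and $\theta<2\psi$, so $|\dot\beta|\le(V+1)/(d_1\cos\psi)$. Since $\dot z=(\gamma/\hat d_1)P_z\beta$, it follows that $d_1\dot\varphi\le-1$ whenever $\delta/2\le\varphi\le\delta$. Hence there is $\mu\in(0,1)$, independent of $\sigma_1$, such that almost everywhere
$$1-\mu\le\Phi\le1\quad\Longrightarrow\quad d_1\dot\Phi\le-\mu. \tag{6}$$

As $\Phi(0)=0$, every solution satisfies $\Phi\le1$. This gives $\angle(z,\beta_i)\le\varphi+\theta/2\le\psi$ and
$$d_2>d_1\ge\ell/(1+e^{\sigma_1+\varepsilon}). \tag{7}$$
On bounded intervals $\ell$ is bounded away from zero. The feedback is continuous, so solutions exist and can be continued indefinitely. ∎

*Proof of 2).* Design (5) for $d_m=(V-1)/2$ and $d_M=3(V+1)/2$. The agent produces its own estimates by motion parallax, alternating two phases.

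*Probe.* At the starting time $t_0$, take a unit vector $e$ orthogonal to both bearings, and apply $v=Ve$, $\omega=0$. After a time $\tau$,
$$(V-1)\tau\le-e^Tx_i\le(V+1)\tau .$$
Stop when $-e^T\beta_1$ reaches a small constant $\eta$. Until then $(V-1)\tau\le\eta\,(d_1(t_0)+(V+1)\tau)$, so the probe ends after a time $O(\eta)\,d_1(t_0)$. Each $x_i$ changes by $O(\eta)|x_i|$. Thus $\Phi$ grows by at most $C\eta$, where $C$ depends only on the design parameters. At the end set $\hat d_i=\tau/(-e^T\beta_i)$, which gives $d_i/\hat d_i\in[V-1,V+1]$.

*Hold.* Apply (5) with these frozen estimates for a time $(V-1)\hat d_1/(2(V+1))$. If $D$ is the value of $d_1$ at the start of the phase, this time lies between $(V-1)D/(2(V+1)^2)$ and $D/(2(V+1))$. Each distance changes by at most $D/2$, so the errors stay in $[d_m,d_M]$. Over the phase,
$$\int\frac{dt}{d_1}\ge L:=\frac{V-1}{3(V+1)^2}.$$

Choose $\eta$ small enough that $C\eta\le\mu L$, and note that $L<1$. By (6) and induction, $\Phi\le1-\mu$ at the start of every probe, and $\Phi<1$ throughout. By (7), the lengths of the hold phases are bounded below on bounded intervals, so the switching times do not accumulate. ∎

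### B. Acceleration Control

For $k=2$ and $N=2$, the quality of the sensor does affect the critical value.

**Theorem 3.** *With exact distances, $V^*=1$. If $\psi\le\pi/6$ and $d_m<d_M$, then no controller succeeds from any initial state when*
$$V\le1+c_0\,(1-d_m/d_M),$$
*where $c_0>0$ is an absolute constant. One may take $c_0=10^{-11}$.*

**Remark 3.** A relative error $\varepsilon$ at distance $d$ can hide a closing speed of order $\sqrt{\varepsilon d}$. An agent with surplus acceleration $V-1$ needs a distance of order $\varepsilon d/(V-1)$ to cancel that speed. We have not tried to optimize $c_0$.

We first establish two properties of the winning set.

**Lemma 4.** *Let $\psi=\pi/6$ and $V=1+\nu$ with $0<\nu\le0.01$. Every state in $\mathcal W$ has the following properties.*

1. *For each $T>0$ there is a vector $r$ with $|r|\le\nu T^2/2$ such that the vectors $x_i+T\dot x_i+r$ fit.*
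2. *If $\dot q_1=\dot q_2$ and $\ell=1$, then $d_i\le113$ and $|\dot x_i|^2\le452\,\nu$.*

*Proof.* For 1), apply Lemma 3 to the pattern $g_i=\bar q_i+s(y-\bar p)$. It gives the claim with $|r|\le(1-s)VS$. Then let $s\uparrow1/V$.

For 2), fix $T$ and place the origin at $\bar q_1$. Then $|\bar q_2|=1$ and $D(T):=|\bar p|=|x_1+T\dot x_1|$. Take the fork with $s=0.51$ and $a=b=-\tan^2\psi'\;\bar p$. At $y=\bar p$ it has $|g_{1,2}|=D\tan\psi'<0.593\,D$ when $D>0$.

Suppose that $S\ge25$ and $D=3S/4$. Then
$$|\bar q_i-g_i|<1+0.4448\,S<(1-Vs)S,$$
so Lemma 3 applies. By (1), the point $y$ that it provides must be $a$. But $|a-\bar p|=D/c^2>1.013\,S>VS$, a contradiction.

Since $D<3S/4$ for large $T$, continuity gives $D<3S/4$ whenever $S\ge25$. Taking $S=25$ in
$$x_1=2(x_1+T\dot x_1)-(x_1+2T\dot x_1)$$
yields $d_1\le113$. By symmetry, $d_2\le113$.

If $\dot x_1\ne0$, give both features the constant acceleration $n=\dot x_1/|\dot x_1|$. Along a reply that stays in $\mathcal W$, the bound $d_1\le113$ persists, while $n^T\ddot x_1\ge-\nu$. After a time $|\dot x_1(0)|/\nu$, this gives $|\dot x_1(0)|^2/(2\nu)\le226$. ∎

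*Proof of Theorem 3.* If $V<1$, take the pattern $g_{1,2}=y\pm e$ of rate $1$, with $e\neq0$. Lemma 3 applies for large $T$, but $e$ and $-e$ do not fit. So $\mathcal W$ is empty.

If $V>1$ and distances are exact, the agent reconstructs $q_i=p+d_i\beta_i$ and, by causal differentiation, $w_i$. From a matching initial state it follows $p=q_1+\frac{V-1}2(q_1-q_2)$ with $z=(q_2-q_1)/\ell$. Then $|u|\le V$ and both features stay on the optical axis. Hence $V^*=1$.

For the second claim put $\varepsilon=(1-d_m/d_M)/100$ and $\nu=10^{-9}\varepsilon$. By monotonicity we may take $\psi=\pi/6$ and $V=1+\nu$. Suppose that a controller succeeds. Let the features come to rest at unit distance from each other and stay there, and let the sensor report $\hat d_i=d_i/d_M$.

*Step 1: at some time the agent is slow.* The function $F=x_1^Tx_2$ is positive, and it is bounded by Lemma 4. So there are arbitrarily late times $t_0$ with $\dot F\le\nu F$. Take one at least two time units after the features have stopped.

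At $t_0$, label the features so that $d:=d_1\le d_2$, and put $\xi=\dot x_1=\dot x_2$. Since $\theta\le\pi/3$ and $\ell=1$, we have $d_2\ge1$. We claim that
$$|\xi|\le700\sqrt{\nu d}. \tag{8}$$
For $d\ge10^{-3}$ this follows from Lemma 4. Suppose that $d<10^{-3}$ and (8) fails, and put $n=\xi/|\xi|$. From $\xi^T(x_1+x_2)\le\nu dd_2$ we get
$$n^T\beta_2\le d+\nu d/|\xi|<0.01,$$
so $\angle(n,\beta_2)>89^\circ$.

Apply part 1) of Lemma 4 with $T=20d/|\xi|$, for which $|r|\le d$. The first vector is within $2d$ of $20d\,n$, and the second is within $21d$ of $x_2$. Their directions are therefore within $6^\circ$ of $n$ and $\beta_2$. They make an angle greater than $77^\circ$ and cannot fit. This proves (8).

*Step 2: a feature could have approached unnoticed.* Let $\tau=\sqrt{\varepsilon d}<2$. By (8), $|\xi|\le0.023\,\tau$. On $[t_0-\tau,t_0]$ we therefore have $|\dot x_1|\le2\tau$ and $|x_1|\le(1+2\varepsilon)d$. On this interval, replace the first feature by
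$$q_1'=p+\lambda x_1,\qquad\lambda(t)=1-\frac{(t-t_0+\tau)^2}{4d}\in[1-\varepsilon/4,\,1].$$
Its position and velocity match those of $q_1$ at $t_0-\tau$, and
$$|\ddot q_1'|=|(1-\lambda)u+2\dot\lambda\dot x_1+\ddot\lambda x_1|\le\frac{V\varepsilon}4+2\varepsilon+\frac{1+2\varepsilon}2<1 .$$
Also $|q_1'-q_1|\le\frac\varepsilon4(1+2\varepsilon)\,113<1$, so $q_1'\ne q_2$. The new motion is admissible.

The bearings are unchanged. The same estimates remain valid, because $\lambda d_M\in[d_m,d_M]$. Hence the same agent motion is a closed-loop solution for the new feature motion, and the new state at $t_0$ lies in $\mathcal W$.

*Step 3: the new state is losing.* Apply part 1) of Lemma 4 to it with $T=4d/\tau$. Since $T\dot\lambda(t_0)=-2$, the vectors
$$(\lambda-2)x_1+\lambda T\xi+r,\qquad x_2+T\xi+r$$
must fit. Here $T|\xi|+|r|\le0.092\,d+8\nu d/\varepsilon<d/10$. Their directions are thus within $6^\circ$ of $-\beta_1$ and $\beta_2$, so they make an angle of at least $108^\circ$. This is a contradiction. ∎

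### C. Multiple Features

A third feature removes the advantage of staying close, at every order and every aperture.

**Theorem 4.** *Let $N\ge3$ and $k\ge1$.*

1. *If $V\sin\psi\ge1$, the inputs $u=-Vz$, $\omega=0$ succeed from every state of rest with all $h_i>0$.*
2. *If $V\sin\psi<1$, then $\mathcal W$ is empty.*
3. *Let $V\sin\psi<1$, and consider a state of rest with $\Lambda:=\max_i|q_i-q_3|<d_3\sin\psi$. Let $T^*$ be the supremum of the horizons on which some controller succeeds, with a free choice of initial attitude. For every kind of sensor,*
$$\frac{d_3\sin\psi-\Lambda}{1-V\sin\psi}\le\frac{(T^*)^k}{k!}\le\frac{d_3\sin\psi+\Lambda}{1-V\sin\psi}.$$

Here "rest" means that the derivatives of orders $1,\dots,k-1$ vanish.

**Remark 4.** Two features form a fork, which forces the agent to be near its anchors. A small offset between the anchors also forces the optical axis into a half-space. The third feature waits on the other side.

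*Proof.* The function $\varrho(x)=\sin\psi\;z^Tx-\cos\psi\,|P_zx|$ is $1$-Lipschitz, and it is positive exactly on the interior of $K(z)$. From rest, with $u=-Vz$ and $\omega=0$, the vector $x_i(T)$ is within $S$ of $x_i(0)+VSz$. Therefore
$$\varrho(x_i(T))\ge\varrho(x_i(0))-(1-V\sin\psi)S .$$
This proves 1). With $z=\beta_3(0)$ we have $\varrho(x_i(0))\ge d_3\sin\psi-\Lambda$, which gives the lower bound in 3).

Now let $V\sin\psi<1$, and suppose that $T$ satisfies
$$\sin\psi\,|\bar p-\bar q_3|+\max_{i=1,2}|\bar q_i-\bar q_3|<(1-V\sin\psi)S. \tag{9}$$
Place the origin at $\bar q_3$. For a unit vector $e$ and $\eta>0$, take the fork with anchors
$$a=\eta e,\qquad b=\big(1-\tfrac13\kappa\cos\psi\big)\eta e,$$
and adjoin $g_3=0$. This is a pattern of rate $s=\sin\psi'$. At $y=\bar p$ it has $|g_{1,2}|\le s|\bar p|+2\eta$. By (9), the inequalities required in Lemma 3 hold when $\psi'$ is close to $\psi$ and $\eta$ is small.

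However, the vectors $g_i-y$ never fit. Suppose that all three lie in $K(z)$, and put $r=a-y$. By (1), $z^Te\ge0$ and $|r|\le\frac13\eta\cos\psi$. Since $g_3-y=r-\eta e\in K(z)$,
$$(\eta-|r|)\cos\psi\le z^T(r-\eta e)\le|r| .$$
This gives $\eta\cos\psi\le2|r|\le\frac23\eta\cos\psi$, which is false.

By Lemma 3, the state is not in $\mathcal W$ and no controller succeeds on $[0,T]$. The left side of (9) is $O(T^{k-1})$, so (9) holds for large $T$ from every state. This proves 2). At rest the left side is at most $d_3\sin\psi+\Lambda$, which gives the upper bound in 3). ∎

Under velocity control, the critical value can also be attained by a safety filter. It suffices to apply the split constraints of [1] to the velocity relative to the retreat $-z/\sin\psi$, and to add a constraint against contact.

**Theorem 5.** *Let $k=1$ and $V\sin\psi\ge1$. Let $N$, $[d_m,d_M]$ and $c_1,c_2,c_3>0$ be arbitrary, and let $(v^*,\omega^*)$ be a bounded continuous nominal command. The convex program*
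$$
\begin{aligned}
\min_{|v|\le V,\ \omega}\quad&|v-v^*|^2+|\omega-\omega^*|^2\\
\text{s.t.}\quad&-\tfrac1{\hat d_i}\,z^TP_{\beta_i}\big(v+\tfrac{z}{\sin\psi}\big)+c_1h_i\ge0,\\
&-\beta_i^TR[e_c]_\times\omega+c_2h_i\ge0,\\
&-z^Tv-1+c_3\hat d_i\ge0,\qquad i=1,\dots,N,
\end{aligned}
$$
*is feasible whenever all $h_i\ge0$. Its solution succeeds from every configuration with all $h_i>0$.*

*Proof.* The point $(-z/\sin\psi,0)$ is feasible, so the minimizer is bounded. If all $h_i>0$, slightly shortening this velocity gives a strictly feasible point. The minimizer is then continuous in the data, so closed-loop solutions exist locally.

While $h_i\ge0$, the depth $Z_i=z^Tx_i$ is at least $d_i\cos\psi$. The third constraint gives
$$\dot Z_i\ge-(|\omega|+c_3/d_m)\,Z_i/\cos\psi .$$
Hence $d_i$ is bounded away from zero on bounded intervals.

Put $s_i=|P_{\beta_i}z|\le\sin\psi$. We have $\dot h_i=z^TP_{\beta_i}(w_i-v)/d_i-\beta_i^TR[e_c]_\times\omega$, so the first two constraints give
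$$\dot h_i\ge-\frac1{d_i}\Big(s_i-\frac{s_i^2}{\sin\psi}\Big)-\Big(\frac{c_1}{d_m}+c_2\Big)h_i .$$
Moreover,
$$s_i-\frac{s_i^2}{\sin\psi}\le\sin\psi-s_i=\frac{(\beta_i^Tz+\cos\psi)\,h_i}{\sin\psi+s_i}\le\frac{2h_i}{\sin\psi}.$$
By Grönwall's inequality, $h_i$ is bounded away from zero on bounded intervals. Solutions therefore continue indefinitely. ∎

We can now read off the table of Section I. For the first row, $\mathcal W$ is empty when $V\le1$ by Theorem 1, since $\theta<\pi$ implies $d_1+d_2>\ell$. Theorem 2 gives successful controllers for $V$ arbitrarily close to $1$. The second row is Theorem 3, since a bearing-only controller is one that ignores the estimates. The third row is Theorem 4.

**Remark 5.** The impossibility results assume nothing about the attitude. Consider a quadrotor with specific thrust at most $F$ that observes point-mass vehicles with specific thrust at most $F_w$. In a freely falling frame, its position obeys our model with $k=2$ and $V=F/F_w$. In free space it thus needs $F\ge F_w/\sin\psi$ to guarantee that three of them stay in view, even with a gimbal.

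## IV. Numerical Example

We evaluate the formulas for the aperture $\psi=\pi/6$ used in [1]; no simulation is involved. Let the features move at up to $1$ m/s. Three or more of them require an agent speed of $2$ m/s, and the filter of Theorem 5 works at exactly that speed.

Suppose that the agent is limited to $1.5$ m/s. By Theorem 1, it can keep two features that are aligned with it if and only if the nearer one is within $\ell/4$. If they are on opposite edges of the image, the ratio of their distances must be at least about $3.07$.

Now let three features start within $1$ m of each other, with one of them $40$ m from the same agent. By Theorem 4, blind retreat keeps them in view for $76$ s, and no sensor or controller can guarantee more than $84$ s.

## V. Conclusions

We measured the value of distance information by the actuation that it saves. For three or more moving features it saves none, so under velocity control the split constraints of [1], suitably shifted, need no more speed than any other controller. For two features it does not change the critical speed. For $\psi\le\pi/6$, it does change the critical acceleration.

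Theorem 3 proves only that this last gap is positive. Its true size, and whether it persists for wider apertures, remain open. The two-feature controllers also turn quickly and come close to the features when these approach each other, and the bearing-only controller relies on noise-free bearings. Turn-rate limits, a stand-off distance and bearing noise may raise the two-feature critical values, but they leave our lower bounds valid.

## Appendix

*Derivation of (2).* For $0<\theta<\pi$, the variable $\zeta$ is a smooth function of the products $x_i^Tx_j$. Their derivatives involve only the components of $\dot x_1,\dot x_2$ in the plane of the bearings. We may therefore compute as if the motion were planar, where $\zeta=\log(x_2/x_1)$. At the given instant $x_1=d_1$ and $x_2=d_1e^{\zeta}$. Writing $w_i$ for the projected feature velocities,
$$d_1\dot\zeta=e^{-\zeta}(w_2-v)-(w_1-v)=G(\zeta)v+(e^{-\zeta}w_2-w_1).$$
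The last term has modulus at most $1+e^{-\sigma}$.

*Proof of (3).* On the half-line, both sides are affine in $\rho=e^{-\sigma}$. It suffices to check $\rho=\rho_0:=e^{-\sigma_0}$ and $\rho=0$. At $\rho_0$ equality holds, because $V'|G(\zeta_0)|=1+\rho_0$. At $\rho=0$ the left side is
$$V'\operatorname{Re}U=\frac{(1+\rho_0)(1-\rho_0\cos\theta_0)}{1-2\rho_0\cos\theta_0+\rho_0^2}.$$
The numerator exceeds the denominator by $\rho_0(1-\rho_0)(1+\cos\theta_0)>0$, so this value is at least $1$.
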